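# Different Shapes with the Same Fréchet Mean: Manifold Stability and the Limits of Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests on shape spaces compare Fréchet means, although one usually wants to compare the templates from which the data arise by adding noise. The known bias of the mean would be harmless for this purpose if the mean still determined the template. We show that it need not. On a quotient with a nonmanifold point off its boundary, manifold stability prevents the mean from being both unique and injective near that point, for every continuous noise model charging the manifold part. Next, consider Gaussian noise of small level $\sigma$ whose landmark covariance has a simple largest eigenvalue. For $k$ landmarks in dimension $m$, we find templates at distance of order $\sigma$ with exactly the same unique mean. This holds on Kendall's shape spaces ($m\ge3$, $k\ge m+2$) and on reflection shape spaces with or without reverse labeling ($m\geq 2$, $k\ge m+3$). The order is sharp, so no correction of the mean improves the order of its worst-case bias. For planar reverse labeling reflection shape with $k\ge5$, the failure persists under small isotropic noise, on an open set of templates and at distance at least of order $\sigma^2$.

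## 1 Introduction

In the perturbation model of Goodall (1991), an observed landmark configuration is a template plus Gaussian noise. Procrustes analysis and its intrinsic relatives estimate the Fréchet mean of the resulting shapes. For Kendall's planar shapes under isotropic noise, this mean is the shape of the template (Kent and Mardia, 1997; Le, 1998). In general it is biased (Lele, 1993; Huckemann, 2011; Devilliers et al., 2017).

There are two common ways to live with the bias. One is to correct it, by inverting the map from templates to means (Miolane et al., 2017). The other is to compare two groups exposed to the same noise, since equal templates then have equal means. In this way Do Tran Van et al. (2025) assess the power of their two-sample tests, among others on their reverse labeling reflection shape space for filaments. Both ways presuppose that *different templates have different means*. In this paper we show that this fails on the singular shape spaces in common use, however small the noise. We call two templates with the same unique, nondegenerate mean *twins*.

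The first obstruction is the property that makes these tests available. By manifold stability (Huckemann, 2012; Do Tran Van et al., 2025), means lie on the manifold part of the quotient. Templates need not, and a nonmanifold point off the boundary has no neighborhood that fits into a manifold of the same dimension (Theorem 3.1).

For Gaussian noise of small level $\sigma$, with a landmark covariance whose largest eigenvalue is simple, we determine the size of the effect. On Kendall's shape spaces with $m\ge3$, $k\ge m+2$, and on both kinds of reflection shape spaces with $k\ge m+3$, there are twins at distance of order $\sigma$ (Theorem 4.1). This is the order of the largest possible bias. For small noise, twins occur only near singularities (Proposition 4.3).

Isotropic noise escapes both arguments, because its symmetries give the relevant singular templates several means. Nevertheless, on the planar reverse labeling reflection shape space with $k\ge5$, curvature produces an open set of nearly straight filaments that have twins, at every sufficiently small noise level (Theorem 5.1). Theorems 4.1 and 5.1 cover intrinsic, Ziezold and full Procrustes means. In Section 6 we draw the consequences for tests and for bias correction.

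We note that the dominance of strong anisotropic noise over a template is familiar from the eigenvector form of the planar Procrustes mean (Kent and Mardia, 1997). Section 4 finds this effect transversally to a singular stratum, where no noise is weak. Recent work treats nonuniqueness of means (Huckemann and Lytchak, 2026), Procrustes alignment of pure noise (Yin and Ling, 2026) and the calibration of two-sample tests (Pal, 2026). To our knowledge, twins have not been found before for small noise or for isotropic noise on a shape space.

## 2 Setup

Background can be found in Bredon (1972) and Kendall et al. (1999).

1. As in Do Tran Van et al. (2025, Section 2), whose standing assumptions we adopt, $Q=M/G$ is the quotient of a complete Riemannian manifold by a proper isometric action. It has the metric $d_Q$ and the manifold part $Q^*$ of orbits with trivial isotropy. Its *boundary* is the closure of the strata of codimension one. Their *manifold stability theorem* states that if a distribution gives $Q^*$ positive probability, then all its intrinsic Fréchet means lie in $Q^*$.

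2. For shape spaces, $M$ is the unit sphere in the space $\mathbb R^{m\times(k-1)}$ of centered configurations. The groups $SO(m)$ and $O(m)$, acting from the left, give $\Sigma_m^k$ and $\mathcal R\Sigma_m^k$. Reversing the order of the landmarks is an orthogonal involution $L$ acting from the right, and $G=O(m)\times\{I,L\}$ gives $\mathcal{RR}\Sigma_m^k$. In all cases
$$\cos d_Q([p],[X])=h(p,X)/|X|\in[0,1],\qquad h(p,X):=\max_{g\in G}\langle gp,X\rangle\qquad(|p|=1).$$

3. For a *template* $t=[T]$ with $|T|=1$, let $P_t$ be the law of the shape of $X=T+\sigma E$. The rows of $E$ are independent $\mathcal N(0,\Gamma)$, with $\Gamma$ positive definite. With reverse labeling we assume $\Gamma L=L\Gamma$. Then $P_t$ depends on $T$ only through $t$. Templates that we compare always have the same size, the same $\sigma$ and the same $\Gamma$.

4. A *mean* of $t$ is a minimizer of
$$F_t(q)=\int\psi\big(\cos d_Q(q,q')\big)\,dP_t(q').$$
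The choices $\psi(c)=\arccos^2c$, $2(1-c)$ and $1-c^2$ give intrinsic, Ziezold and full Procrustes means. Each $\psi$ is smooth and decreasing on $[0,1]$. A mean $\mu$ is *nondegenerate* if, near $\mu$, $F_t-F_t(\mu)$ is at least a positive multiple of $d_Q(\cdot,\mu)^2$. Two distinct templates are *twins* if each has a unique, nondegenerate mean and these means agree.

5. We have $\frac4{\pi^2}d^2\le\psi(\cos d)\le d^2$ on $[0,\pi/2]$, and $F_t(\mu)\le F_t(t)=O(\sigma^2)$. By the triangle inequality there is thus a constant $C$ with
$$d_Q(\mu,t)\le C\sigma\quad\text{for every template $t$ and every mean $\mu$ of $t$.}\tag{2.1}$$

6. We use the following form of the implicit function theorem, called *reduction*. Let a smooth $f_0$ be uniformly convex, with an interior minimizer, on each fiber of a tubular neighborhood of a compact submanifold $N$. For $f_1$ small in a sufficiently high $C^l$ norm, the fiberwise minimum of $f_0+f_1$ is a smooth function on $N$. It equals $f_0+f_1$ evaluated at the fiberwise minimizers of $f_0$, up to $O(\|f_1\|^2)$. Its minimizers correspond to those of $f_0+f_1$, and nondegeneracy carries over. The construction is smooth in parameters and commutes with isometries preserving $N$.

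## 3 Manifold Stability and Injectivity

**Theorem 3.1.** *Let $q\in Q$ be a point off the boundary that has no neighborhood homeomorphic to a Euclidean space. For $t$ near $q$, let $P_t$ be any distributions on $Q$, continuous in $t$ for the quadratic Wasserstein distance, with $P_t(Q^*)>0$. If each $P_t$ has a unique intrinsic mean $\mu(t)$, then $\mu$ is injective on no neighborhood of $q$.*

*Proof.* We follow the classical proof of invariance of domain. Since $Q$ is proper and the means are unique, $\mu$ is continuous. By manifold stability it takes values in $Q^*$. Let $d=\dim Q^*$.

By the slice theorem, $q$ has arbitrarily small neighborhoods $Y$ that are closed cones over a compact polyhedron $S$ of dimension $d-1$. As $q$ is off the boundary, the singular set of $S$ has codimension at least two. Hence the sum of its top simplices is a cycle modulo 2, and $H^{d-1}(S;\mathbb Z_2)\neq0$.

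Take $Y$ so small that $\mu(Y)$ lies in a chart $\mathbb R^d$, and suppose that $\mu$ is injective on $Y$, hence an embedding. By Alexander duality, $\mathbb R^d\setminus\mu(S)$ is disconnected, whereas $\mathbb R^d\setminus\mu(Y)$ is connected because $Y$ is contractible. The former set is the union of the latter and the connected set $\mu(Y\setminus S)$. Therefore $\mu(Y\setminus S)$ is one of its components, and so it is open. This gives $q$ a Euclidean neighborhood, a contradiction. ∎

## 4 Twins at the Scale of the Bias

The main result of this section gives the exact order of the distance between twins.

**Theorem 4.1.** *Let $Q$ be one of*
$$\Sigma_m^k\ \ (m\ge3,\ k\ge m+2),\qquad \mathcal R\Sigma_m^k\ \text{ or }\ \mathcal{RR}\Sigma_m^k\ \ (m\ge2,\ k\ge m+3).$$
*Assume that the largest eigenvalue of $\Gamma$ is simple. Then, for each of the three means, there are $c,\sigma_0>0$ such that for every $0<\sigma<\sigma_0$ there are twins $t,t'\in Q^*$ with $d_Q(t,t')\ge c\sigma$. By (2.1), templates sharing a mean are never more than $2C\sigma$ apart.*

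We first set up coordinates. For $\Sigma_m^k$ let $r=m-2$ and $\mathbb F=\mathbb C$. Otherwise let $r=m-1$ and $\mathbb F=\mathbb R$. Let $e_*$ be a unit eigenvector for the largest eigenvalue $\lambda_*$ of $\Gamma$. Choose $T_0\in M$ of rank $r$, with its last $m-r$ rows zero and with $T_0e_*=0$.

With reverse labeling, also require that $T_0^TT_0$ does not commute with $L$. This is possible because $Le_*=\pm e_*$ and both eigenspaces of $L$ have dimension at least two.

The isotropy group $H$ of $T_0$ is then $SO(2)$ or $O(1)$, that is, the unit sphere of $\mathbb F$. The horizontal space at $T_0$ is $W=W_0\oplus W_1$, where $W_0$ is supported on the first $r$ rows and $W_1$ on the remaining ones. The rows of matrices in $W_1$ are orthogonal to those of $T_0$, so that
$$W_1\cong\mathbb F^{\,k-1-r},\qquad k-1-r\ge3 .$$
The group $H$ fixes $W_0$ and acts on $W_1$ by scalars. In particular, $Q$ is near $[T_0]$ the product of $W_0$ and a cone over a projective space of $\mathbb F$-dimension at least two. Thus $[T_0]$ is a point as in Theorem 3.1.

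Put $p_\sigma(u)=(T_0+\sigma u)/|T_0+\sigma u|$ and
$$\Phi_\sigma(u,\nu)=\sigma^{-2}F_{[p_\sigma(\nu)]}\big([p_\sigma(u)]\big),\qquad u,\nu\in W.$$
Let $\Pi$ be the orthogonal projection onto $W$. The rescaled distance $\sigma^{-1}d_Q([p_\sigma(u)],[p_\sigma(\nu)+\sigma E])$ tends to $\min_{g\in H}|gu-\nu-\Pi E|$. By dominated convergence and equicontinuity, $\Phi_\sigma$ converges uniformly on bounded sets to
$$\Phi_0(u,\nu)=|u_0-\nu_0|^2+|u_1|^2+|\nu_1|^2-2\,\mathbb E\big|\langle u_1,\nu_1+E_1\rangle_{\mathbb F}\big|+\text{const},\tag{4.1}$$
where subscripts denote components in $W_0$ and $W_1$.

**Lemma 4.2.** *Locally uniformly on $\{u_1\ne0\}$, the gradient of $\Phi_\sigma-\Phi_0$ and its Lipschitz constant tend to zero. The same holds with $W_1=\{0\}$ for points $T_0$ of trivial isotropy, uniformly on compact sets of such points.*

*Proof.* Split the expectation with a smooth cutoff $\chi(X)$ that equals $1$ near $T_0$ and is supported in a small fixed ball around $T_0$.

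*The near part.* Write $X=T_0+\sigma x$. The density of $x$ is Gaussian, with a fixed covariance and a mean that is smooth in $(\nu,\sigma)$.

The matrix $Z=Xp_\sigma(u)^T$ is close to $T_0T_0^T$, which has rank $r$. Hence there are rotations $U,V$ near the identity, smooth in $Z$, with $U^TZV=\operatorname{diag}(Z',Z'')$, where $Z'$ carries the $r$ large singular values. On the support of $\chi$, elements of $G$ involving $L$ are not optimal. Therefore, with the nuclear norm $\|\cdot\|_*$,
$$h(p_\sigma(u),X)=\|Z'\|_*+\max_{g\in H}\operatorname{tr}(gZ'')=\|Z'\|_*+\sigma^2|z|,$$
where $z\in\mathbb F$ is a real-linear function of $\sigma^{-2}Z''$.

The block $Z''$ vanishes when the last $m-r$ columns of $Z$ do, and its differential at $T_0T_0^T$ is the projection onto the lower right block. Those columns equal $\sigma^2xu_1^T/|T_0+\sigma u|$. Consequently $z$ is smooth in $(u,x)$, with polynomially bounded derivatives uniformly in $\sigma$. Its derivative in $x$ differs from that of $\langle u_1,x_1\rangle_{\mathbb F}$ by $O(\sigma+\sigma|x|)$.

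Also, $1-\|Z'\|_*/|X|$ is a smooth function of $(\sigma u,\sigma x)$ that vanishes to second order at zero. So the rescaled loss is a smooth function of $(u,x,|z|)$, with polynomial bounds uniform in $\sigma$.

If the support of $\chi$ is small, then for $u$ near a given $\bar u$ we may use $z$ as an integration variable in place of $\langle\bar u_1,x_1\rangle_{\mathbb F}$. After this substitution the only nonsmooth term, $|z|$, is independent of $(u,\nu)$. Hence the near part is bounded in $C^3$ as $\sigma\to0$. Since it converges to $\Phi_0$, it does so in $C^2$. For trivial isotropy, $h$ is smooth near $(T_0,T_0)$ and no substitution is needed.

*The far part.* Let $\varrho$ be $1-\chi$ times the density of $X$. It is exponentially small in $\sigma^{-2}$ in every polynomially weighted $L^1$ norm, together with its derivatives. Derivatives in $\nu$ fall on $\varrho$, and $|\nabla_ph|\le|X|$. It remains to control the second derivatives of $h$ in $p$.

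Near $p=p_\sigma(u)$ we have
$$|gp-g'p|\ge c'\sigma\|g-g'\|\qquad(g,g'\in G)$$
for some $c'>0$. Indeed, the $(r+1)$-th singular value of $p$ is of order $\sigma$, and for $g\in SO(m)$ the largest singular value of $g-I$ has multiplicity at least two. Elements involving $L$ move $p$ by a distance bounded below. For trivial isotropy the inequality holds without the factor $\sigma$.

Approximate $h$ by $h_\epsilon=\epsilon\log\int_Ge^{\langle gp,X\rangle/\epsilon}dg$, which is convex in each argument. Let $g,g'$ be independent with density proportional to the integrand. Then
$$\|\nabla_p^2h_\epsilon\|\le\Delta_ph_\epsilon=\frac{\mathbb E|g^TX-g'^TX|^2}{2\epsilon}\le\frac{|X|^2}{(c'\sigma)^2}\,\frac{\mathbb E|gp-g'p|^2}{2\epsilon}=\frac{|X|^2}{(c'\sigma)^2}\,\Delta_Xh_\epsilon .$$
Extend $\psi$ to $\mathbb R$ with bounded derivatives. Integrating by parts, the Hessian in $p$ of $\int\psi(h_\epsilon/|X|)\varrho\,dX$ is at most a constant times
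$$\int\varrho\,dX+\sigma^{-2}\int h_\epsilon\,\Delta\big((1+|X|^2)\varrho\big)\,dX .$$
As $|h_\epsilon|\le|p||X|$, this is exponentially small, uniformly in $\epsilon$. Let $\epsilon\to0$. ∎

*Proof of Theorem 4.1.* The expectation $\mathbb E|\langle u_1,E_1\rangle_{\mathbb F}|$ is a positive multiple of $\langle u_1,\Gamma u_1\rangle^{1/2}$. Hence the minimizers of $\Phi_0(\cdot,0)$ form the $H$-orbit of a single point $u^*=(0,\beta_* e_*)$ with $\beta_*>0$.

The subspace $\mathcal T=\{u:\langle u_1,e_*\rangle_{\mathbb F}\in\mathbb R\}$ is transversal to this orbit. On $\mathcal T$, the Hessian at $u^*$ is $2I$ along $W_0\oplus\mathbb Re_*$. On vectors $v\in W_1$ orthogonal to $\mathbb Fe_*$ it is $2(|v|^2-\langle v,\Gamma v\rangle/\lambda_*)$. There are no mixed terms, so it is positive definite.

By (2.1) and Lemma 4.2 there are $\eta>0$ and a ball in $\mathcal T$ around $u^*$ with the following property. For $|\nu_0|,|\nu_1|\le\eta$ and small $\sigma$, the function $\Phi_\sigma(\cdot,\nu)$ is uniformly convex on the ball, and every mean has a representative in its interior. So the mean $u(\nu)\in\mathcal T$ is unique and nondegenerate. It is Lipschitz in $\nu$, uniformly in $\sigma$.

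By (4.1), the $W_0$-component of the critical point equation reads
$$\nu_0-u(\nu)_0=\tfrac12\nabla_{u_0}(\Phi_\sigma-\Phi_0)\big(u(\nu),\nu\big).$$
For fixed $\nu_1=v$, the right side is small and is a contraction in $\nu_0$. Hence there is exactly one $\nu_0=y(v)$ with $u(y(v),v)_0=0$. It is continuous in $v$ and tends to zero uniformly as $\sigma\to0$.

Let $\iota$ be the isometry that reflects $e_*$ from the right and applies $-1\in H$ from the left. It fixes $T_0$, normalizes $G$, and preserves the noise and $\mathcal T$. On $W_1$ it is $+1$ on $\mathbb Fe_*$ and $-1$ on the orthogonal complement. Now let $v\perp\mathbb Fe_*$. Since $(\nu_0,v)$ and $(\nu_0,-v)$ are the same template,
$$u(\iota\nu_0,v)=u(\iota\nu_0,-v)=\iota\,u(\nu_0,v).$$
Uniqueness of $y(v)$ gives $\iota y(v)=y(v)$, so $u(y(v),v)$ is fixed by $\iota$. Thus
$$u(y(v),v)=(0,\;\beta(v)\,e_*)$$
with a continuous, even, *real valued* function $\beta$. All these templates have their means on a single arc.

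Choose real orthonormal $v_1,v_2\in W_1$ orthogonal to $e_*$, and let $v(\vartheta)=\eta(v_1\cos\vartheta+v_2\sin\vartheta)$. The function $\beta(v(\vartheta))-\beta(v(\vartheta+\pi/2))$ changes sign when $\vartheta$ increases by $\pi/2$, so it has a zero. The two corresponding templates are twins. They have trivial isotropy, and their distance is $(\sqrt2\,\eta+o(1))\sigma$. ∎

**Proposition 4.3.** *For any of the shape spaces of Section 2, any admissible $\Gamma$ and any compact $K\subset Q^*$, no template in $K$ shares a mean with another template once $\sigma$ is small. In particular, for small noise the mean determines the template on $\Sigma_2^k$.*

*Proof.* Center the coordinates at the template in $K$. By (2.1), a common mean $u$ and the other template $\nu$ lie in a fixed bounded set. We have $\nabla_u\Phi_\sigma(u,0)=\nabla_u\Phi_\sigma(u,\nu)=0$. Here $\Phi_0=|u-\nu|^2+\text{const}$, so Lemma 4.2 gives $2|\nu|\le o(1)|\nu|$. ∎

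## 5 Isotropic Noise and Reverse Labeling Reflection Shape

We turn to the noise model of the simulations in Do Tran Van et al. (2025).

**Theorem 5.1.** *Let $Q=\mathcal{RR}\Sigma_2^k$ with $k\ge5$, and let $\Gamma=I$. For each of the three means there are $c,\sigma_0>0$ with the following property. For every $0<\sigma<\sigma_0$ there is a nonempty open set of templates in $Q^*$, each of which has a twin at distance at least $c\sigma^2$.*

The proof occupies the rest of this section. Near a straight filament, the mean is pushed away from the singular set in three directions, and curvature makes two of them perpendicular. A small component of the template that disagrees with this arrangement does not turn the mean. It only pushes the mean slightly farther out, and another template can imitate this push.

**Coordinates.** Write the centered configurations as $\mathbb C^{n_A}\oplus\mathbb C^{n_B}$, using real orthonormal bases of the eigenspaces of $L$ for $-1$ and $+1$. Here $n_A=\lfloor k/2\rfloor\ge2$ and $n_B=\lceil k/2\rceil-1\ge2$. Let the first basis vector $o$ be a straight filament with equidistant landmarks. With $n=k-2$, we now use the chart
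$$p_\sigma(u)=\big(\sqrt{1-\sigma^2|u|^2},\ \sigma u\big),\qquad u=(u_0+iu_1,\ u_2+iu_3)\in\mathbb C^n,$$
of $\Sigma_2^k=\mathbb CP^n$, where $u_0,u_1\in\mathbb R^{n_A-1}$ and $u_2,u_3\in\mathbb R^{n_B}$.

Reflection and reversal generate the Klein four-group $H$ of maps
$$su=(u_0,s_1u_1,s_2u_2,s_3u_3),\qquad s_j=\pm1,\quad s_1s_2s_3=1 .$$
Define $\Phi_\sigma(u,\nu)$ as before, using this chart. It is invariant under $H$ in each argument separately, and under $O(n_A-1)\times O(n_B)$ in both arguments jointly. We abbreviate
$$b_j=|u_j|,\qquad \hat u_j=u_j/b_j,\qquad \tau_j=\langle\hat u_j,\nu_j\rangle\qquad(j=1,2,3).$$

Let $J(u,w)$ be the imaginary part of the Hermitian product. Expanding $\cos d=|\langle p_\sigma(u),p_\sigma(w)\rangle_{\mathbb C}|$ gives
$$\sigma^{-2}\psi(\cos d)=|u-w|^2+\sigma^2\Lambda_\lambda(u,w)+O\big(\sigma^4(1+|w|)^6\big),\tag{5.1}$$
$$\Lambda_\lambda(u,w)=\tfrac14\big(|u|^2-|w|^2\big)^2-J(u,w)^2+\lambda|u-w|^4,$$
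for bounded $u$. Here $\lambda=\frac1{12},\,0,\,-\frac14$ for the three means, respectively.

The shape density with respect to the uniform distribution on $\mathbb CP^n$ is
$$e^{-\sin^2d/(2\sigma^2)}\,\mathcal L_n\big(-\cos^2d/(2\sigma^2)\big),$$
where $d$ is the distance to the template and $\mathcal L_n$ is the Laguerre polynomial (Mardia and Dryden, 1989). In our chart the uniform distribution is normalized Lebesgue measure on a ball. Write the observed point as $w=\nu+x$, and let $\varphi$ be the standard normal density on $\mathbb R^{2n}$. By (5.1) with $\lambda=-\frac14$, the density of $x$ is
$$\varphi(x)\big(1+\sigma^2P(x,\nu)\big)+O\big(\sigma^4e^{-c'|x|^2}\big),\tag{5.2}$$
$$P(x,\nu)=\tfrac12\big(J(\nu,x)^2-\langle\nu,x\rangle^2-|x|^2\langle\nu,x\rangle\big)-n|x|^2+2n^2 .$$

From now on let $x$ be standard normal, let $s\in H$ minimize $|su-\nu-x|$, and put
$$\Phi_0=\mathbb E|su-\nu-x|^2,\qquad \Psi=\mathb E\big[\Lambda_\lambda(su,\nu+x)+|su-\nu-x|^2P(x,\nu)\big].$$
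Both functions are smooth where $b_1b_2b_3>0$, since a linear substitution fixes the cones on which $s$ is constant.

**Lemma 5.2.** *Locally uniformly on $\{b_1b_2b_3>0\}$,*
$$\Phi_\sigma=\Phi_0+\sigma^2\Psi+O(\sigma^4).$$
*Where, moreover, $u_2$ and $u_3$ are linearly independent, $\Phi_\sigma$ is smooth, and every derivative of the remainder is locally $O(\sigma^{7/2})$.*

*Proof.* Insert (5.1) and (5.2). The minimizer over $H$ of the first two terms in (5.1) differs from $s$ only if one of finitely many nondegenerate linear forms in $w$ is $O(\sigma^2(1+|w|)^4)$. There the error is of the same order, so it contributes $O(\sigma^4)$. This proves the first assertion. By the Landau–Kolmogorov interpolation inequalities, the second follows once all derivatives of $\Phi_\sigma$ are bounded uniformly in $\sigma$.

Fix $\bar u$. For $u$ near $\bar u$, choose a real invertible matrix $R(u,\sigma)$, smooth in both arguments and preserving the two summands, with $Rp_\sigma(\bar u)=p_\sigma(u)$. This is possible because $\bar u_1\ne0$ and $\bar u_2,\bar u_3$ are independent. We may take $R$ to preserve $o^\perp$, with $Ro=o+O(\sigma)$ and $\langle Ro,o\rangle=1+O(\sigma^2)$.

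Since $R$ commutes with $G$, the variable $Y=R^TX$ satisfies
$$\frac{h(p_\sigma(u),X)}{|X|}=\frac{h(p_\sigma(\bar u),Y)}{|Y|}\cdot\frac{|Y|}{|R^{-T}Y|}.$$
Write $Y=o+\sigma y$. Then $y$ is a nondegenerate Gaussian vector whose parameters are smooth in $(u,\nu,\sigma)$. The first factor does not depend on $(u,\nu)$ and is $1+O(\sigma^2(1+|y|^2))$. The second factor satisfies the same estimate, which also holds after differentiation in $u$. Differentiating under the integral in $y$ gives the required bounds. ∎

With independent standard normal variables $\xi_j=\langle\hat u_j,x_j\rangle$, we have
$$\Phi_0=|u_0-\nu_0|^2+|b|^2-2K(b,\tau)+\sum_{j=1}^3|\nu_j|^2+2n,\qquad K(b,\tau)=\mathbb E\max_{s\in H}\sum_js_jb_j(\tau_j+\xi_j).$$
The maximum equals the sum of the moduli of the three terms, less twice the smallest modulus if their product is negative. Put $K_0=K(\cdot,0)$. Symmetry and Gaussian integration by parts give
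$$K(b,\tau)=K_0(b)+\sum_j\kappa_j(b)\tau_j^2+\gamma(b)\tau_1\tau_2\tau_3+O(|\tau|^4),\tag{5.3}$$
$$\kappa_j=\tfrac12b_j\partial_jK_0,\qquad \gamma=\mathbb E\big[|\xi_1\xi_2\xi_3|\min_jb_j|\xi_j|\big]>0 .$$

**Lemma 5.3.** *On $[0,\infty)^3$, the function $|b|^2-2K_0(b)$ has a unique minimizer. It has the form $\beta\mathbf 1$, where $\beta>0$ and $\mathbf 1=(1,1,1)^T$. At this point,*
$$\nabla^2K_0=\theta\big(I-\tfrac13\mathbf 1\mathbf 1^T\big)\qquad\text{for some }\ 0\le\theta<1 .$$
*Hence the minimizer is nondegenerate. There, $\kappa_j=\beta^2/2$ and $(\partial_i\kappa_j)=\frac\beta2\Omega$, where $\Omega=I+\nabla^2K_0$ has the entrywise nonnegative inverse*
$$\Omega^{-1}=(1+\theta)^{-1}\big(I+\tfrac\theta3\mathbf 1\mathbf 1^T\big).$$

*Proof.* The function $K_0$ is the Gaussian width of the tetrahedron with vertices $(s_1b_1,s_2b_2,s_3b_3)$. For each $j$, this tetrahedron has two edges of length $2\ell_j$ and exterior dihedral angle $\phi_j$, where
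$$\ell_j=\sqrt{|b|^2-b_j^2},\qquad \phi_j=2\arctan\frac{b_j^2\,\ell_j}{b_1b_2b_3}.$$
The mean width formula for polytopes (Schneider, 2014, Section 4.2) gives $K_0=c_0\sum_j\ell_j\phi_j$ with $c_0=\sqrt2\,\pi^{-3/2}$. Schläfli's identity $\sum_j\ell_j\,d\phi_j=0$ (Milnor, 1994) then gives
$$\partial_iK_0=b_i\sum_{j\ne i}a_j,\qquad a_j=c_0\phi_j/\ell_j .$$
At an interior critical point, all $a_j$ equal $\frac12$. For fixed $|b|$ and $b_1b_2b_3$, each $a_j$ is one and the same function of $b_j$. This function has positive derivative, because $\arctan(z\ell)/\ell$ increases in $z$ and decreases in $\ell$. Hence all $b_j$ are equal.

By homogeneity, minimizers lie in the directions that maximize $K_0(b)/|b|$. On the boundary this ratio is at most $2/\sqrt\pi<1.13$. On the diagonal it is $4\sqrt3\,\pi^{-3/2}\arctan\sqrt2>1.18$. So the minimizer is interior and unique.

Finally, a variation $db\perp\mathbf 1$ at $\beta\mathbf 1$ leaves $|b|$ and $b_1b_2b_3$ fixed to first order. Thus $da_j=a'\,db_j$ with $a'>0$, and $d(\partial_iK_0)=(1-\beta a')\,db_i$. This gives $\theta<1$. Convexity gives $\theta\ge0$, and homogeneity gives $\nabla^2K_0\mathbf 1=0$. ∎

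So $\Phi_0(\cdot,0)$ is minimal exactly on the product of spheres
$$N_0=\{u: u_0=0,\ b=\beta\mathbf 1\},$$
with positive definite normal Hessian. Fix a unit vector $f\in\mathbb R^{n_A-1}$ and orthonormal vectors $e,e'\in\mathbb R^{n_B}$. Listing the four real components, let
$$u(b)=(0,\ b_1f,\ b_2e,\ b_3e').$$
The next lemma contains the two effects of curvature.

**Lemma 5.4.**

(i) *On $N_0$ we have $\Psi(u,0)=\text{const}+2\omega\beta^2\langle\hat u_2,\hat u_3\rangle^2$ with $\omega>0$.*

(ii) *At $b=\beta\mathbf 1$ and $\alpha=0$, with $\mathbf e_2=(0,1,0)^T$,*
$$\tfrac12\,\partial_\alpha^2\,\nabla_b\Psi\big(u(b),(0,0,0,\alpha e)\big)=-\beta\,(\mathbf 1+2\mathbf e_2+\Omega\mathbf e_2).$$

*Proof.* (i) At $\nu=0$, the only term of $\Psi$ that depends on the directions $\hat u_j$ is $-\mathbb EJ(su,x)^2$. Up to sign,
$$J(su,x)=\beta\big(s_2\langle\hat u_2,x_3\rangle-s_3\langle\hat u_3,x_2\rangle-s_1\langle\hat u_1,x_0\rangle\big).$$
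Given $\xi$, which determines $s$, the three inner products are independent. Their conditional means are $\langle\hat u_2,\hat u_3\rangle\xi_3$, $\langle\hat u_2,\hat u_3\rangle\xi_2$ and $0$. This gives the formula with $\omega=\mathbb E[s_2\xi_2s_3\xi_3]$. The sign of $\xi_1\xi_2\xi_3$ is symmetric and independent of the moduli. Therefore
$$\omega=\mathbb E\big[|\xi_2\xi_3|\,;\ |\xi_1|<\min(|\xi_2|,|\xi_3|)\big]>0 .$$

(ii) Here $\tau=0$, so $s$ does not depend on $\alpha$. The variable $\zeta=\langle e,x_3\rangle$ is independent of $\xi$, and $|\nu+x|^2=|x|^2+2\alpha\zeta+\alpha^2$. The part of $|su-\nu-x|^2$ that depends on $b$ is $D=|b|^2-2\sum_js_jb_j\xi_j$.

Up to terms independent of $b$, the three summands of $\Lambda_\lambda$ contribute
$$-\tfrac12|b|^2,\qquad -b_2^2,\qquad 2\lambda\,\mathbb ED$$
to the coefficient of $\alpha^2$ in $\Psi$. The term containing $P$ contributes $\frac12\mathbb E[D(\xi_2^2-\zeta^2)]=-2\kappa_2$. Now take gradients, noting that $\nabla\mathbb ED=0$ at $\beta\mathbf 1$. ∎

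We next locate the global minimizers for the templates
$$\nu=\sigma\,(0,\ \delta_1f,\ \rho e,\ \alpha e+\delta_3e'),\qquad |\rho-1|,\ \alpha,\ \delta_1,\ \delta_3\in[0,\eta].\tag{5.4}$$

**Lemma 5.5.** *There is $\eta>0$ such that, for small $\sigma$, the templates (5.4) have means $u_\sigma(\nu)$ that depend continuously on $\nu$ and satisfy the following.*

(i) *If $\delta_1,\delta_3>0$, the mean is unique and nondegenerate.*

(ii) *If $\alpha=0$, or if $\delta_1=\delta_3=0$, then $u_\sigma(\nu)=u(b)$ with $b=\beta\mathbf 1+o(1)$.*

*Proof.* Consider more generally $\nu=\sigma\bar\nu$ with $\bar\nu=(0,w_1,\rho e,\alpha e+w_3)$, where $w_3\perp e$ and $|w_1|,|w_3|\le\eta$.

*First reduction.* By (2.1) and locally uniform convergence of $\Phi_\sigma$, all minimizers tend to $N_0$. By Lemmas 5.2–5.4 and (5.3), they accumulate only at minimizers on $N_0$ of
$$R_0=2\omega\langle\hat u_2,\hat u_3\rangle^2-\sum_j\bar\tau_j^{\,2},\qquad \bar\tau_j=\langle\hat u_j,\bar\nu_j\rangle .$$
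For small $\eta$, these lie, up to $H$, in a small neighborhood of
$$N_1=\{u\in N_0:\hat u_2=e,\ \hat u_3\perp e\}.$$
There $u_2$ and $u_3$ are independent, so we may reduce to $N_0$. After subtracting a function of $\nu$ and dividing by $\sigma^2\beta^2$, the reduced function is
$$R_0-\sigma\gamma'\,\bar\tau_1\bar\tau_2\bar\tau_3+o(\sigma),\qquad \gamma'=2\gamma(\beta\mathbf 1)/\beta^2>0.\tag{5.5}$$
The remainder is $o(\sigma)$ together with all its derivatives in $(u,\bar\nu)$.

*Second reduction.* For $\alpha=0$ and $w_1=w_3=0$, the function $R_0$ has positive definite Hessian normal to $N_1$. So we may reduce to $N_1$. The group $O(n_A-1)\times O(e^\perp)$ acts transitively on $N_1$. Instead of moving the point of $N_1$, we may therefore fix $(\hat u_1,\hat u_3)=(f,e')$ and move $(w_1,w_3)$ over the spheres $|w_j|=\delta_j$.

Let $V(w_1,w_3)$ be the resulting function. Write $w_1=z_1f+y_1$ and $w_3=z_3e'+y_3$ as orthogonal sums. The function $V$ is even in $y_1$ and in $y_3$.

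Let $\iota$ be complex conjugation composed with the reflections $f\mapsto-f$ and $e'\mapsto-e'$. It fixes every $u(b)$ and changes the signs of $y_1,y_3,\alpha$. Conjugating the template alone changes the signs of $w_1,w_3,\alpha$. Hence $V$ is also even in the pair $(z_1,z_3)$.

By (5.5), for small $\eta$ and $\sigma$, the Hessian of $V+z_1^2+z_3^2$ has norm at most $\frac14$. Since $R_0$ does not couple $w_1$ to the other variables, we also have
$$\partial_{z_1}\partial_{z_3}V=-\sigma\gamma'\big(1+O(\eta)+o(1)\big)<0 .$$
Together with evenness, this gives $V(z_1,z_3)<V(-z_1,z_3)$ for $z_1,z_3>0$ and fixed $y_1,y_3$. On $\{z_1,z_3\ge0\}$ it also gives
$$\partial_{z_j}V\le-\tfrac74z_j,\qquad|\nabla_{y_j}V|\le\tfrac14|y_j| .$$
Integrating along meridians of the spheres $z_j^2+|y_j|^2=\delta_j^2$, we obtain there
$$V(w_1,w_3)\ge V(\delta_1f,\delta_3e')+\tfrac34\big(|y_1|^2+|y_3|^2\big).$$

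So, for the templates (5.4), the fiberwise minimizer $u_\sigma(\nu)$ over $(f,e,e')$ is a mean. If $\delta_1,\delta_3>0$, it is nondegenerate. The only other minimizer on $N_1$ is then its conjugate, which is the same shape. This proves (i).

In the cases of (ii), the template is fixed, up to $H$, by $\iota$ and by all elements of $O(n_A-1)\times O(n_B)$ that fix $f,e,e'$. These isometries therefore fix $u_\sigma(\nu)$. Their common fixed points are exactly the $u(b)$. ∎

*Proof of Theorem 5.1.* Let $\eta$ be as in Lemma 5.5. For $z$ in a compact subset of $(0,\infty)^3$, consider the templates
$$\nu^0=(0,0,\sigma e,0),\qquad \nu^A=(0,0,\sigma e,\sigma\eta e),$$
$$\nu^B=\big(0,\ \sigma^2\sqrt{z_1}\,f,\ \sqrt{\sigma^2+\sigma^4z_2}\;e,\ \sigma^2\sqrt{z_3}\,e'\big).$$
For small $\sigma$, Lemma 5.5(ii) applies to $\nu^A$ and $\nu^B$, and the mean of $\nu^B$ is unique and nondegenerate. The distance between these two shapes is $(\eta+o(1))\sigma^2$.

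*Claim I: For a suitable $z$, we have $u_\sigma(\nu^A)=u_\sigma(\nu^B)$.*

Let $\mathcal G(b,\nu)=\nabla_b\Phi_\sigma(u(b),\nu)$, with $b=\beta\mathbf 1+o(1)$. Along $(0,0,\sigma e,\alpha e)$, the function $\mathcal G$ is even in $\alpha$, and the contribution of $\Phi_0$ does not depend on $\alpha$. Lemmas 5.2 and 5.4(ii) give
$$\mathcal G(b,\nu^A)-\mathcal G(b,\nu^0)=-\sigma^4\eta^2\beta\,(\mathbf 1+2\mathbf e_2+\Omega\mathbf e_2)+o(\sigma^4).\tag{5.6}$$

Next let $\nu_0=0$, $|\nu|=O(\sigma)$ and $\{i,j,l\}=\{1,2,3\}$. By $H$-invariance, $\nabla_{\nu_j}\Phi_\sigma$ vanishes whenever $\nu_j$ and one of $\nu_i,\nu_l$ vanish. With (5.3) and Lemma 5.2 this yields
$$\nabla_{\nu_j}\Phi_\sigma=2\nu_j-4\kappa_j(b)\langle\hat u_j,\nu_j\rangle\hat u_j+O\big(\sigma|\nu_j|+|\nu_i||\nu_l|\big),\tag{5.7}$$
and the estimate may be differentiated in $u$. Integrating from $\nu^0$ to $\nu^B$ gives
$$\mathcal G(b,\nu^B)-\mathcal G(b,\nu^0)=-\sigma^4\beta\,\Omega z+o(\sigma^4),\tag{5.8}$$
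uniformly in $z$.

Choose $b$ such that $u(b)=u_\sigma(\nu^A)$, so that $\mathcal G(b,\nu^A)=0$. By (5.6) and (5.8), the equation $\mathcal G(b,\nu^B)=0$ reads $z=z^*+o(1)$, where
$$z^*=\eta^2\big(\mathbf e_2+\Omega^{-1}(\mathbf 1+2\mathbf e_2)\big).$$
All entries of $z^*$ are positive, by Lemma 5.3. The remainder is continuous in $z$, so Brouwer's fixed point theorem gives a solution near $z^*$. By uniform convexity, $\mathcal G(\cdot,\nu^B)$ has only one zero near $\beta\mathbf 1$. Hence $u(b)=u_\sigma(\nu^B)$.

*Claim II: The map from templates to means is a local diffeomorphism at $\nu^B$.*

Since $\Phi_\sigma$ is smooth near the mean, uniqueness and nondegeneracy persist for nearby templates. It suffices to show that $\nabla_u\nabla_\nu\Phi_\sigma$ is invertible at $(u(b),\nu^B)$.

The differential in $u$ of $\nabla_{\nu_0}\Phi_\sigma$ tends to $-2\,du_0$. At $\nu^B$, the remainder in (5.7) is $o(|\nu_j|)$ for each $j$, and $\nu_j=|\nu_j|\hat u_j$. So the differential of $|\nu_j|^{-1}\nabla_{\nu_j}\Phi_\sigma$ tends to
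$$-4\,(\hat u_j\,d\kappa_j+\kappa_j\,d\hat u_j).$$
Since $d\hat u_j\perp\hat u_j$, $\kappa_j>0$ and $\Omega$ is invertible, these limits have no common kernel. This proves Claim II.

Now fix a small $\sigma$. Perturb $\nu^A$ within (5.4) by taking $\delta_1,\delta_3>0$ very small. By Lemma 5.5, the new template has a unique nondegenerate mean, as close as we wish to $u(b)$. The same holds for all templates in a neighborhood of it. By Claim II, each of them has a twin close to $\nu^B$. The theorem follows with $c=\eta/2$. ∎

## 6 Consequences for Two-Sample Tests and Bias Correction

**Corollary 6.1.** *Let $\sigma<\sigma_0$. Put $a=1$ under the assumptions of Theorem 4.1, and $a=2$ under those of Theorem 5.1.*

(i) *There are templates $t,t'$ at distance at least $c\sigma^a$ with the following property. Consider any two-sample test that has asymptotic level $\alpha$ whenever the two populations have the same unique nondegenerate mean. Its asymptotic power against $(P_t,P_{t'})$ is at most $\alpha$.*

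(ii) *For every correction $\mathcal C:Q\to Q$, which may depend on $\sigma$ and $\Gamma$, there is a template $t\in Q^*$ with unique mean $\mu$ such that $d_Q(\mathcal C(\mu),t)\ge c\sigma^a/2$.*

*Proof.* Twins satisfy the null hypothesis in (i). In (ii), twins receive the same corrected value, and the triangle inequality applies. ∎

For $a=1$, the uncorrected mean already attains this order, by (2.1).

**Remark 6.2.** The information is lost in passing to the mean, and is still present in the data.

In Theorem 4.1, the rescaled shapes converge to the $H$-classes of $v+E_1$. The second moment matrices of these classes distinguish the two perpendicular choices of $v$.

In Theorem 5.1, consider the expected share of $|X|^2$ that lies in $\mathbb C^{n_B}$. The shape density is a strictly decreasing function of the distance to the template, so by unitary invariance this expected share is a strictly increasing affine function of the template's own share. For the two twins, the latter is $(1+\eta^2+o(1))\sigma^4$ and $(1+o(1))\sigma^4$, respectively.

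In both cases, suitable second moments therefore separate the twins.

**Remark 6.3.** Our arguments give no numerical value for $\sigma_0$, and we have not shown that the order $\sigma^2$ in Theorem 5.1 is the largest possible. They also leave open whether the mean determines the template under exactly isotropic noise on $\mathcal R\Sigma_m^k$ and, for $m\ge3$, on $\Sigma_m^k$ and $\mathcal{RR}\Sigma_m^k$.
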